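# The Exact Approximation Factors in Misspecified Off-Policy Value Function Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a value function lies outside the class used to fit it, the estimation error can exceed the best-in-class error by an *approximation factor* that no amount of data removes. For linear off-policy value function estimation, Amortila, Jiang and Szepesvári (2023) identified the optimal factor up to constants, in certain ranges of the problem parameters. We determine it exactly, for every discount factor and throughout the range of those parameters. The results cover the $L_2(\mu)$ and $L_\infty$ norms, with or without state aliasing, and with full or partial support. We then fix the entire distribution of observed transitions, characterize the optimal factor for each such distribution, and give estimators that attain it. LSTD is exactly minimax given the earlier parameters, but it can be arbitrarily far from optimal on a given distribution.

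## 1 Introduction

The function classes used in reinforcement learning seldom contain the true value function. A useful estimator should therefore compete with the best function in its class. The ratio between their errors is the approximation factor. In linear regression, least squares brings this ratio to one. In off-policy evaluation it can remain large with infinite data, because different value functions may generate the same observations.

Amortila, Jiang and Szepesvári (2023), henceforth AJS, studied this ratio for linear features. Let $A$ be the matrix of the Least Squares Temporal Difference (LSTD) algorithm, and put
$$
x=\|\Pi_\mu P\|_\mu,\qquad y=\sigma_{\min}(\Sigma^{-1/2}A\Sigma^{-1/2}),\qquad \sigma=\sigma_{\min}(A).
$$
They bound the factor of LSTD by $\sqrt{1+(\gamma x/y)^2}$ in the $L_2(\mu)$ norm and by $1+(1+\gamma)/\sigma$ in the $L_\infty$ norm. Their lower bounds match up to constants in certain regimes. In $L_2(\mu)$, their aliased construction requires $\gamma=1-y$. Their main theorem, for the non-aliased setting, takes $\gamma=0.9$ and prescribes only the quotient $x/y$. Their $L_\infty$ lower bound in terms of $\sigma$ requires $\gamma$ to be at least about $0.7$ and $\sigma\le 1-\gamma$. Each bound also concerns a few specially built processes. We therefore ask: *what exactly is the optimal factor, both as a function of these parameters and on an arbitrary given transition distribution?*

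Table 1 answers the first part. The exact values can be of smaller order than the expressions above. For example, when $\gamma x=1$ the optimal $L_2(\mu)$ factor is $\sqrt{2/y}$, rather than of order $1/y$. Our $L_2(\mu)$ lower bound prescribes the full matrices from which $x$ and $y$ are computed, in any dimension (Theorem 4.1). The aliased full-support $L_\infty$ entry depends on the dimension, and it corrects a bound of AJS for estimators with linear outputs.

Theorems 4.3 and 5.2 answer the second part, with the worst case taken over rewards. The optimal estimator is a weighted Bellman residual minimizer in $L_2(\mu)$ and a linear program in $L_\infty$. In the aliased $L_2(\mu)$ problem, the answer also depends on a coverage bound for the hidden states.

| | $L_2(\mu)$ norm | $L_\infty$ norm |
|---|---|---|
| $\mu\ge0$, with or without aliasing | $\dfrac{\sqrt{\gamma^2x^2-1+2\bar y}}{\bar y}$ | $1+\dfrac{1+\gamma}{\sigma}\min\Big\{1,\dfrac{\gamma+\sqrt{\gamma^2+4\sigma}}2\Big\}$ |
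| $\mu>0$, aliasing | $\dfrac{\sqrt{\gamma^2x^2-1+2\bar y}}{\bar y}$ | $1+\dfrac{2d}{d+1}\cdot\dfrac{1+\gamma}{1-\gamma}$ |
| $\mu>0$, no aliasing | $1$ | $1$ |

*Table 1. Exact optimal factors (Theorems 4.2, 5.1 and 5.3), where $\bar y=\max\{y,1-\gamma^2x^2\}$ and $d$ is the feature dimension. The last row is already in AJS.*

## 2 Problem setup

We work in the model of AJS and cite their results by the numbering of the arXiv version.

**Markov Reward Processes.** Fix $\gamma\in(0,1)$. A Markov Reward Process has a finite state space $\mathcal S$, a transition matrix $P$, and reward distributions on $[-1,1]$ with mean vector $r$. Its value function is $v=(I-\gamma P)^{-1}r$.

**Misspecified linear features.** A feature map $\varphi:\mathcal S\to\mathbb R^d$ with $\|\varphi(s)\|_2\le1$ defines the class $\mathcal F=\{\theta^\top\varphi:\theta\in\mathbb R^d\}$. The offline distribution $\mu$ is arbitrary, provided that $\Sigma=\mathbb E_\mu[\varphi\varphi^\top]$ is invertible. We call $(\mathcal S,P,\mu,\varphi)$ a *design*. It specifies everything except the rewards.

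We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_\mu$ for the inner product and norm of $L_2(\mu)$, and $\Pi_\mu$ for the orthogonal projection onto $\mathcal F$. The distance from $v$ to $\mathcal F$, in the norm under discussion, is $\operatorname{dist}(v)$.

**Observation model.** Draw $s\sim\mu$ and then, independently given $s$, a reward $R$ and a state $s'\sim P(s,\cdot)$. Expectations refer to this experiment. In the *non-aliased* setting the learner receives the law of $(s,\varphi(s),R,s',\varphi(s'))$. In the *aliased* setting it receives only the law of $(\varphi(s),R,\varphi(s'))$. It returns a parameter, and hence a function $\hat f\in\mathcal F$.

**Optimal asymptotic approximation factors.** For a class $\mathbb D$ of designs, define
$$
\alpha^\star(\mathbb D)=\inf_{\hat f}\ \sup_{\text{designs in }\mathbb D}\ \sup_{\text{rewards}}\ \frac{\|\hat f-v\|}{\operatorname{dist}(v)},
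$$
where $0/0=1$ and $c/0=\infty$ for $c>0$. Subscripts $\mu$ and $\infty$ indicate the norm. We always have $\alpha^\star\ge1$. Randomization does not reduce the expected ratio, by Jensen's inequality.

## 3 Background

Let $A=\mathbb E[\varphi(s)(\varphi(s)-\gamma\varphi(s'))^\top]$. When $A$ is invertible, LSTD (Bradtke and Barto, 1996) returns the parameter $A^{-1}\mathbb E[\varphi(s)R]$.

Call a function $h$ *admissible* if $\langle h,P\mathbf 1_u\rangle=0$ for every state $u\notin\operatorname{supp}\mu$. For such $h$, define
$$
P^*h(u)=\frac1{\mu(u)}\sum_s\mu(s)h(s)P(s,u),\qquad u\in\operatorname{supp}\mu .
$$
Then $\langle h,Pv\rangle=\langle P^*h,v\rangle$ for all $v\in\mathbb R^{\mathcal S}$.

The coordinates $\psi_1,\dots,\psi_d$ of $\Sigma^{-1/2}\varphi$ are an orthonormal basis of $\mathcal F$, so $\|\Pi_\mu Pv\|_\mu^2=\sum_i\langle\psi_i,Pv\rangle^2$. Hence $x=\sup_{\|v\|_\mu\le1}\|\Pi_\mu Pv\|_\mu$ is finite exactly when every $\psi_i$ is admissible. In that case we define the *moments* of the design by
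$$
M_{ij}=\langle P^*\psi_i,\psi_j\rangle,\qquad G_{ij}=\langle P^*\psi_i,P^*\psi_j\rangle .
$$
They satisfy $x^2=\lambda_{\max}(G)$ and $y=\sigma_{\min}(I-\gamma M)$. The Gram matrix of the functions $\Pi_\mu P^*\psi_i$ is $MM^\top$. Therefore $G\succeq MM^\top$, which gives $|1-y|\le\gamma x$.

We use two known tools. The first is the argument behind the lower bounds of AJS. Call $v\in\mathbb R^{\mathcal S}$ *invisible* if $r=(I-\gamma P)v$ satisfies

- $r=0$ on $\operatorname{supp}\mu$, in the non-aliased setting;
- $\mathbb E[r(s)\mid\varphi(s),\varphi(s')]=0$, in the aliased setting.

The first condition implies the second.

**Lemma 3.1.** *If a design in $\mathbb D$ has an invisible function $v$ with $\|v\|>0$, then $\alpha^\star(\mathbb D)\ge\|v\|/\operatorname{dist}(v)$.*

*Proof.* Scale $v$ so that $\|r\|_\infty\le1$. Rewards in $\{-1,1\}$ with mean $r$ and with mean $0$ produce the same data law. The second instance has value function $0\in\mathcal F$, so an estimator with a finite factor must return $0$. Its ratio on the first instance is then $\|v\|/\operatorname{dist}(v)$. ∎

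The second tool is the oblique projection bound of Scherrer (2010). Appendix A.1 proves it in the form needed for partial support.

**Lemma 3.2.** *Let $h_1,\dots,h_d$ be admissible. Put $w_i=h_i-\gamma P^*h_i$, $B_{ij}=\langle w_i,\psi_j\rangle$ and $\Gamma_{ij}=\langle w_i,w_j\rangle$. If $B$ is invertible, the equations $\langle h_i,(I-\gamma P)\hat f-r\rangle=0$ have a unique solution $\hat f\in\mathcal F$, and*
$$
\|\hat f-v\|_\mu^2\le\lambda_{\max}(B^{-1}\Gamma B^{-\top})\operatorname{dist}(v)^2 .
$$

Finally, we need notation for aliased data. Let $q$ be the law of $(\varphi(s),\varphi(s'))$, with marginals $\bar\mu$ and $\bar\nu$. Put $\mathcal X_0=\operatorname{supp}\bar\mu$, and let $\bar P(z,z')=q(z,z')/\bar\mu(z)$ for $z\in\mathcal X_0$.

## 4 Approximation Ratios in the $L_2(\mu)$ Norm

Section 4.1 establishes the $L_2(\mu)$ column of Table 1. Section 4.2 treats a fixed transition distribution.

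### 4.1 Given the moments: LSTD is exactly optimal

The next two theorems hold in each of three settings: non-aliased, aliased, and aliased with the designs restricted to have full support.

**Theorem 4.1.** *Let $M,G\in\mathbb R^{d\times d}$ be any matrices for which $G-MM^\top$ is symmetric and positive definite, and put $B=I-\gamma M$. The class of designs with moments $(M,G)$ is nonempty. If $B$ is invertible, its optimal factor is*
$$
\alpha^\star_\mu=\sqrt{1+\gamma^2\lambda_{\max}\big(B^{-1}(G-MM^\top)B^{-\top}\big)},\tag{1}
$$
*and LSTD attains it. If $B$ is singular, then $\alpha_\mu^\star=\infty$. The lower bounds use $4d+2$ states.*

*Proof (sketch).* The upper bound is Lemma 3.2. For the lower bound, we first realize $(M,G)$ by a nilpotent operator on $\mathbb R^{2d}$. Geometrically decaying state weights make its entries arbitrarily small without changing the moments. The standard device of doubling each state then turns signed entries into probabilities. The remaining probability flows to two absorbing states, in proportions that make the worst value function for LSTD invisible. The full proof is in Appendix A.2. ∎

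Maximizing over the moments gives the exact form of the main theorem of AJS, with $\gamma$, $x$ and $y$ prescribed separately.

**Theorem 4.2.** *Let $x<\infty$ and $y>0$, and consider all designs, of any dimension, with these two parameter values. This class is nonempty if $|1-y|<\gamma x$. Whenever it is nonempty,*
$$
\alpha_\mu^\star=
\begin{cases}
\dfrac{\sqrt{\gamma^2x^2-1+2y}}{y}, & y\ge1-\gamma^2x^2,\\[2ex]
\dfrac1{\sqrt{1-\gamma^2x^2}}, & y<1-\gamma^2x^2,
\end{cases}
$$
*and LSTD attains this value.*

The proof is in Appendix A.3. The formula shows a transition at $\gamma x=1$. Above it, the factor grows like $\sqrt{\gamma^2x^2-1}/y$ as $y\to0$. At the transition it equals $\sqrt{2/y}$. Below it, the factor saturates at the contraction bound of Tsitsiklis and Van Roy (1997), which therefore cannot be improved off-policy even with infinite data.

### 4.2 Given the transition distribution: the optimal estimator

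The data contain more information than $(M,G)$. To use it, we define in each setting a class $\mathbb D$, a space $\mathcal H$ of test functions, and a quadratic form $\omega$ on $\mathcal H$.

**Without aliasing.** Let $\mathbb D$ consist of one arbitrary design. Let $\mathcal H$ be its admissible functions that vanish outside $\operatorname{supp}\mu$, and put
$$
\omega(h)=\|h-\gamma P^*h\|_\mu^2 .
$$
Both $\mathcal H$ and $\omega$ are determined by the data law.

**Under aliasing.** Fix any $q$ and any $C>0$ with $\bar\nu\le C\bar\mu$ on $\mathcal X_0$. Let $\mathbb D$ contain all designs with feature law $q$ that satisfy
$$
(\mu P)(u)\le C\mu(u)\quad\text{for every state }u\text{ with }\varphi(u)\in\mathcal X_0 .
$$
Here $\mu P$ is the law of $s'$, so on-policy data have $C=1$. Let $\mathcal H$ consist of the functions of the feature vector that are supported on $\{z\in\mathcal X_0:\bar P(z,\mathcal X_0)=1\}$. Writing $h(s)$ for $h(\varphi(s))$, put
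$$
\omega(h)=(1+\gamma^2C)\,\mathbb E[h(s)^2]-2\gamma\,\mathbb E[h(s)h(s')].
$$

**Theorem 4.3.** *In either setting, $\alpha_\mu^\star(\mathbb D)=1/\beta$, where*
$$
\beta=\min_{f\in\mathcal F,\ \|f\|_\mu=1}\ \ \max_{h\in\mathcal H,\ \omega(h)\le1}\ \mathbb E\big[h(s)(f(s)-\gamma f(s'))\big].
$$
*If $\beta>0$, the optimal factor is attained by*
$$
\hat f=\operatorname*{argmin}_{f\in\mathcal F}\ \max_{h\in\mathcal H,\ \omega(h)\le1}\ \mathbb E\big[h(s)(f(s)-R-\gamma f(s'))\big].\tag{2}
$$

*Proof (sketch).* Each $h\in\mathcal H$ reveals the measurement $\langle h-\gamma P^*h,v\rangle$. For a known design, the angle between these measurements and $\mathcal F$ determines the factor. Under aliasing $P^*$ is unknown. However, one design is least favorable for all test functions simultaneously: its hidden state records the previous feature vector. The full proof is in Appendix A.4. ∎

**Corollary 4.4.** *In the aliased setting, suppose that $\bar\nu$ is supported on $\mathcal X_0$. Let $\zeta$ be the minimum of $\|f-\gamma\bar Pf\|_\mu$ over $f\in\mathcal F$ with $\|f\|_\mu=1$. Then $\zeta>0$ and*
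$$
\frac{|\gamma\sqrt C-1|}{\zeta}\le\alpha_\mu^\star(\mathbb D)\le\frac{\gamma\sqrt C+1}{\zeta}.
$$
*The upper bound is achieved, without knowledge of $C$, by using $\|h\|_\mu^2$ in place of $\omega(h)$ in (2).*

Letting $C\to\infty$ shows that some restriction on the hidden states is necessary. The parameter $y$ is the same minimum as $\zeta$, taken after projecting the residual onto $\mathcal F$.

This projection can lose all of the information. Consider the two-state chain of Tsitsiklis and Van Roy (1996), in which both states move to the second one. Take $\varphi=(\frac12,1)$, uniform $\mu$ and $\gamma=5/6$. Then $A=0$, so LSTD is undefined. Under aliasing with $C=2$, however,
$$
\omega(h)=\frac{43h_1^2-30h_1h_2+13h_2^2}{36}.
$$
The function $f=(1,2)$ has $\|f\|_\mu^2=5/2$ and gives the functional $(h_2-2h_1)/6$. Hence $\beta^2=7/167$, and the optimal factor is $\sqrt{167/7}<5$.

## 5 Approximation Ratios in the $L_\infty$ Norm

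We again begin with the parameter used by AJS, and then pass to a fixed transition distribution.

### 5.1 Given $\sigma_{\min}(A)$: LSTD is exactly optimal

Every design has $\sigma_{\min}(A)\le1+\gamma$.

**Theorem 5.1.** *Let $0<\sigma\le1+\gamma$. With or without aliasing, the class of designs of any dimension with $\sigma_{\min}(A)=\sigma$ has*
$$
\alpha_\infty^\star=1+\frac{(1+\gamma)p}{\sigma},\qquad p=\min\Big\{1,\frac{\gamma+\sqrt{\gamma^2+4\sigma}}2\Big\},
$$
*and LSTD attains this value.*

*Proof (sketch).* The error of LSTD at a state $u$ is controlled by $\mathbb E|\varphi(u)^\top A^{-1}\varphi(s)|$. The definition of $A$ forces this quantity to satisfy a quadratic inequality. A three-state extension of the example of AJS makes every step tight. The full proof is in Appendix B.1. ∎

As $\sigma\to0$, the factor is asymptotic to $\gamma(1+\gamma)/\sigma$. Its leading constant lies strictly between the constants $\gamma$ and $1+\gamma$ in Theorems 5.2 and 5.1 of AJS. For $\gamma\le\sqrt\sigma$, the correct order is $\sigma^{-1/2}$.

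### 5.2 Given the transition distribution: a linear program is optimal

Without aliasing, let $\mathbb D$ consist of one arbitrary design. Let $u$ range over its states, and for a function $h$ on $\operatorname{supp}\mu$ put
$$
c_u(h)=\big\|(I-\gamma P)^\top\operatorname{diag}(\mu)\,h-\mathbf 1_u\big\|_1 .
$$
Under aliasing, let $\mathbb D$ contain all designs with a given feature law $q$ and a given feature set $\varphi(\mathcal S)=\mathcal X$. Let $u$ range over $\mathcal X$, and for a function $h$ on $\mathcal X_0$ put
$$
c_u(h)=1+(1+\gamma)\,\mathbb E|h(s)| .
$$
Let $\rho$ denote the observed mean reward. This is $r$ on $\operatorname{supp}\mu$ in the first setting and $\mathbb E[R\mid\varphi(s)]$ in the second. Consider the following linear program in $\hat f\in\mathcal F$ and the functions $(h_u)$:
$$
\begin{aligned}
\text{minimize}\quad&\max_u c_u(h_u)\\
\text{subject to}\quad&\mathbb E[h_u(s)(f(s)-\gamma f(s'))]=f(u)&&\text{for all }u\text{ and }f\in\mathcal F,\\
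&\langle h_u,\rho\rangle=\hat f(u)&&\text{for all }u.
\end{aligned}\tag{3}
$$
It uses only the features and the data law. Write $t(\rho)$ for its value, with $t(\rho)=\infty$ if it is infeasible.

**Theorem 5.2.** *In either setting, $\alpha_\infty^\star(\mathbb D)=\sup_\rho t(\rho)$. When this value is finite, the solution of (3) attains it. Under aliasing, moreover,*
$$
1+(1+\gamma)\Lambda\ \le\ \alpha_\infty^\star(\mathbb D)\ \le\ 1+\frac{2d}{d+1}(1+\gamma)\Lambda,
\qquad
\Lambda=\sup_{f\in\mathcal F\setminus\{0\}}\frac{\max_{\mathcal X}|f|}{\max_{\mathcal X_0}|f-\gamma\bar Pf|}.
$$

*Proof (sketch).* Each $h_u$ certifies an error bound at $u$. If no such certificates exist, duality produces finitely many indistinguishable instances on which no single output succeeds. The factor $2d/(d+1)$ is the dilation needed to give pairwise intersecting balls a common point. The full proof is in Appendix B.2. ∎

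### 5.3 The exact factor under full support

**Theorem 5.3.** *Under aliasing, the class of full-support designs of dimension $d$ has*
$$
\alpha_\infty^\star=1+\frac{2d}{d+1}\cdot\frac{1+\gamma}{1-\gamma}.
$$

The proof is in Appendix B.3. For $d=1$ this is the value $2/(1-\gamma)$ of Theorems 5.4 and 5.5 of AJS. Their upper bound holds in all dimensions for an output that may be nonlinear in the features.

For linear outputs, the corollary in their Appendix C.5 states the bound $1+2/(1-\gamma)$. Theorem 5.3 shows that this fails whenever $\gamma d>1$. Its proof treats the $L_\infty$ projection onto $\mathcal F$ as non-expansive, which it need not be.

## 6 Related works

**Existing lower bounds.** AJS is the closest work. We use their model and their device of forcing the output with a realizable instance. Their Figure 2 also suggests the role of an angle, which Theorem 4.3 makes exact. Amortila et al. (2020) gave the two-state unidentifiability example underlying their construction for $\sigma_{\min}(A)$, and hence ours. Perdomo et al. (2022) treat arbitrary instances, but only under realizability and for a restricted family of estimators. Mou et al. (2020) prove matrix-dependent lower bounds for projected fixed-point equations, and a lower bound for on-policy evaluation. Their hardness requires a sample that is small relative to the state space, whereas ours persists with infinite data.

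**Existing guarantees for LSTD.** Matrix bounds of the form (1) are due to Yu and Bertsekas (2010), Scherrer (2010) and Mou et al. (2020). The new part of Theorems 4.1 and 4.2 is the matching lower bound against all estimators. In Theorem 5.1 both bounds improve on AJS. More recently, Amortila et al. (2026) identified a coverage parameter governing the statistical error of LSTD under realizability, which is complementary to the bias studied here.

**Test functions and optimal recovery.** Estimators that test the Bellman residual against a function class appear in Antos et al. (2008) and Zanette and Wainwright (2022). Equation (2) selects the class and normalization that are exactly optimal.

For known measurements in a Hilbert space, the reciprocal inf-sup constant is the optimal recovery constant (Maday et al., 2015; Binev et al., 2017). The corresponding test functions are those of Demkowicz and Gopalakrishnan (2011). The non-aliased half of Theorem 4.3 applies these ideas. The aliased half also needs the least favorable design, because the measurement functionals are hidden.

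Program (3) is related to the $\ell_1$ programs of DeVore et al. (2019). The constant $2d/(d+1)$ comes from Bohnenblust (1938) and Grünbaum (1959).

## 7 Conclusion

We have determined the optimal approximation factor exactly in each setting of AJS, and refined these minimax values to individual transition distributions. The refined results still take a worst case over rewards, and they are asymptotic. Estimators (2) and (3) use test functions on the whole observed support. It remains to understand how much of their advantage over LSTD survives when that support is much larger than the sample.

## A Proofs for Sections 3 and 4

### A.1 Proof of Lemma 3.2

Since $r=(I-\gamma P)v$, the equations say that $\langle w_i,\hat f-v\rangle=0$. Write $v^\perp=v-\Pi_\mu v$ and $\hat f-\Pi_\mu v=\sum_jc_j\psi_j$. Put $e_i=w_i-\Pi_\mu w_i$. The equations become $Bc=(\langle e_i,v^\perp\rangle)_i$, so the solution is unique.

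The Gram matrix of the $e_i$ is $\Gamma-BB^\top$. For a unit vector $a\in\mathbb R^d$, Cauchy–Schwarz gives
$$
(a^\top c)^2=\Big\langle\sum_i(B^{-\top}a)_ie_i,\ v^\perp\Big\rangle^2\le\big(a^\top B^{-1}\Gamma B^{-\top}a-1\big)\|v^\perp\|_\mu^2 .
$$
Maximize over $a$ and use $\|\hat f-v\|_\mu^2=\|c\|_2^2+\|v^\perp\|_\mu^2$. ∎

### A.2 Proof of Theorem 4.1

**Upper bound.** LSTD is the case $h_i=\psi_i$ of Lemma 3.2. In this case $B=I-\gamma M$ and
$$
\Gamma=B+B^\top-I+\gamma^2G=BB^\top+\gamma^2(G-MM^\top).\tag{4}
$$
This gives the upper bound in (1) in all three settings.

**Step 1: a nilpotent realization.** Let $\alpha$ denote the right side of (1), or $\infty$ if $B$ is singular. Put
$$
E=(G-MM^\top)^{1/2},\qquad U=\begin{pmatrix}I\\0\end{pmatrix},\qquad V=\begin{pmatrix}M^\top\\E\end{pmatrix}.
$$
Since $E$ is invertible, the columns of $U$ and $V$ form a basis of $\mathbb R^{2d}$. Define $T$ by $T^\top U=V$ and $T^\top V=0$. Then $T^2=0$.

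Choose a nonzero vector $a=(a',a'')\in\mathbb R^d\times\mathbb R^d$ as follows.

- If $B$ is invertible, let $a''$ be a top right singular vector of $B^{-1}E$, and let $a'=\gamma B^{-1}Ea''$.
- If $B$ is singular, let $a''=0$ and $0\ne a'\in\ker B$.

Put $g=(I-\gamma T)a$. In both cases $U^\top g=Ba'-\gamma Ea''=0$. We have therefore arranged that
$$
U^\top U=I,\quad T^\top U=V,\quad V^\top U=M,\quad V^\top V=G,\quad U^\top g=0,\quad
\frac{\|a\|_2}{\|(I-UU^\top)a\|_2}=\alpha .\tag{5}
$$
These relations are preserved by an orthogonal change of basis of $\mathbb R^{2d}$. By listing a basis of $\ker T$ first, we may assume that $T$ is strictly upper triangular.

**Step 2: the design.** Let $m_i\propto\epsilon^i$ be a probability vector on $\{1,\dots,2d\}$. Put
$$
K_{ij}=T_{ij}\sqrt{m_j/m_i},\qquad \ell_i=1-\sum_j|K_{ij}| .
$$
Only entries with $j>i$ can be nonzero, so $K\to0$ as $\epsilon\to0$. Fix $\epsilon>0$ with all $\ell_i\ge1/2$. Then scale $a$, and with it $g$, so that $|g_i|/\sqrt{m_i}\le1/2$ for all $i$.

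The states are the pairs $(i,\xi)$ with $\xi\in\{-1,1\}$, together with two absorbing states $u_+$ and $u_-$. From $(i,\xi)$ the chain moves

- to $(j,\xi\operatorname{sign}K_{ij})$ with probability $|K_{ij}|$;
- to $u_\pm$ with probability $\frac12\big(\ell_i\pm\xi g_i/\sqrt{m_i}\big)$.

These probabilities are nonnegative and sum to one. For $\eta\in[0,1)$, set $\mu(i,\xi)=(1-\eta)m_i/2$ and $\mu(u_\pm)=\eta/2$.

For $b\in\mathbb R^{2d}$, define $Jb(i,\xi)=\xi b_i/\sqrt{m_i}$ and $Jb(u_\pm)=0$. Then $\langle Jb,Jb'\rangle=(1-\eta)b^\top b'$. Let $U_k$ and $V_k$ denote the columns of $U$ and $V$. Take the features to be $JU_1,\dots,JU_d$, multiplied by a common positive constant so that $\|\varphi\|_2\le1$. Thus $\psi_k=JU_k/\sqrt{1-\eta}$.

**Step 3: the moments.** Let $\chi=\mathbf 1_{u_+}-\mathbf 1_{u_-}$. Direct substitution gives
$$
PJb=JTb,\qquad P\chi=Jg+\chi .
$$
Call a function *even* if it is unchanged by flipping $\xi$ and exchanging $u_+$ with $u_-$. The matrix $P$ preserves even functions. Even functions and $\chi$ are orthogonal to every $Jb$.

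Every function can be written as $w=w_0+Jb+c\chi$ with $w_0$ even. By (5),
$$
\langle JU_k,Pw\rangle=(1-\eta)U_k^\top(Tb+cg)=(1-\eta)V_k^\top b=\langle JV_k,w\rangle .
$$
Hence $\psi_k$ is admissible and $P^*\psi_k=JV_k/\sqrt{1-\eta}$. By (5) again, the moments equal $(M,G)$ for every $\eta$.

**Step 4: an invisible function.** Let $v=Ja+\chi/\gamma$. Then
$$
(I-\gamma P)v=Jg+\chi/\gamma-Jg-\chi=\frac{1-\gamma}{\gamma}\,\chi,
$$
and
$$
\frac{\|v\|_\mu^2}{\operatorname{dist}(v)^2}=\frac{(1-\eta)\|a\|_2^2+\eta/\gamma^2}{(1-\eta)\|(I-UU^\top)a\|_2^2+\eta/\gamma^2}.
$$
For $\eta=0$, the function $v$ is invisible in both observation models. Lemma 3.1 gives $\alpha_\mu^\star\ge\alpha$.

For $\eta>0$, the design has full support. The states $u_\pm$ have equal mass, opposite mean rewards, and the same feature pair $(0,0)$. So $v$ remains invisible under aliasing. Apply Lemma 3.1 and let $\eta\to0$. ∎

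### A.3 Proof of Theorem 4.2

Put $\kappa=\gamma x$ and $\bar y=\max\{y,1-\kappa^2\}$. The square of the claimed value is $(\kappa^2-1+2\bar y)/\bar y^2$. If $|1-y|<\kappa$, then Theorem 4.1 with the scalar moments $M=(1-y)/\gamma$ and $G=x^2$ shows that the class is nonempty.

**Upper bound.** Let $a$ be a unit vector, $w=B^{-\top}a$ and $t=\|w\|_2\le1/y$. By (4) and $G\preceq x^2I$,
$$
w^\top\Gamma w\le2w^\top a+(\kappa^2-1)t^2\le2t+(\kappa^2-1)t^2 .
$$
On $[0,1/y]$ the last expression is maximized at $t=1/\bar y$. Lemma 3.2 now gives the bound.

**Lower bound.** Recall that $|1-y|\le\kappa$ for a nonempty class. If $y=1+\kappa$, the claimed value is $1$ and there is nothing to prove.

Otherwise $\kappa>0$ and $\bar y<1+\kappa$. We also have $\bar y>1-\kappa$. For $\kappa\ge1$ this follows from $y>0$, and for $\kappa<1$ it follows from $\bar y\ge1-\kappa^2$. Thus Appendix A.2 applies to the scalar moments $M=(1-\bar y)/\gamma$ and $G=x^2$. It gives designs with parameters $(x,\bar y)$, and invisible functions whose squared ratio equals or tends to
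$$
1+\frac{\kappa^2-(1-\bar y)^2}{\bar y^2}=\frac{\kappa^2-1+2\bar y}{\bar y^2}.
$$
This settles the case $\bar y=y$.

If $\bar y>y$, form the disjoint union of such a design with any member of the class. Give each component mass $1/2$, and place their features in separate coordinates. The moments are block diagonal, so the union has parameters $(x,y)$. It has full support if both components do. Extending the invisible function by zero preserves both its invisibility and its ratio. ∎

### A.4 Proofs of Theorem 4.3 and Corollary 4.4

**Lemma A.1.** *The following hold in both settings of Section 4.2.*

1. *For every design in $\mathbb D$, each $h\in\mathcal H$ is admissible and $\|h-\gamma P^*h\|_\mu^2\le\omega(h)$.*
2. *For some design in $\mathbb D$, equality holds for all $h\in\mathcal H$. On this design, every function on $\operatorname{supp}\mu$ that is orthogonal to $W=(I-\gamma P^*)\mathcal H$ extends to an invisible function.*

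*Proof without aliasing.* Only the extension requires an argument. Let $v\perp W$, and first extend $v$ by zero. Then $(I-\gamma P)v\perp\mathcal H$. By definition, $\mathcal H$ is the orthogonal complement of the functions $P\mathbf 1_u$ with $u\notin\operatorname{supp}\mu$. Hence $(I-\gamma P)v=\gamma\sum_ub_uP\mathbf 1_u$ on $\operatorname{supp}\mu$ for some numbers $b_u$. Setting $v(u)=b_u$ makes $v$ invisible.

*Proof under aliasing.* Let $h\in\mathcal H$. If $\varphi(u)\notin\mathcal X_0$, then every term $\mu(s)h(s)P(s,u)$ is zero. If $\varphi(u)\in\mathcal X_0$, Cauchy–Schwarz and the coverage bound give
$$
\Big(\sum_s\mu(s)h(s)P(s,u)\Big)^2\le C\mu(u)\sum_s\mu(s)h(s)^2P(s,u).
$$
Thus $h$ is admissible and $\|P^*h\|_\mu^2\le C\|h\|_\mu^2$. Since $\langle h,P^*h\rangle=\mathbb E[h(s)h(s')]$, part 1 follows by expanding the square.

For part 2, take as states the pairs $(z,z')\in\operatorname{supp}q$ and the symbols $(\circ,z')$ with $z'\in\mathcal X_0$. The feature of a state is its second entry. For $z'\in\mathcal X_0$, put
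$$
\mu(z,z')=q(z,z')/C,\qquad \mu(\circ,z')=\bar\mu(z')-\bar\nu(z')/C\ge0 .
$$
Every state with feature $z\in\mathcal X_0$ moves to $(z,z')$ with probability $\bar P(z,z')$. States with features outside $\mathcal X_0$ are absorbing and have mass zero.

This design has feature law $q$. Moreover $(\mu P)(z,z')=q(z,z')$ and $(\mu P)(\circ,z')=0$, so it belongs to $\mathbb D$. On its support, $P^*h(z,z')=Ch(z)$ and $P^*h(\circ,z')=0$. Consequently,
$$
\|P^*h\|_\mu^2=C\sum_{z}\sum_{z'\in\mathcal X_0}q(z,z')h(z)^2=C\|h\|_\mu^2\qquad(h\in\mathcal H),
$$
which is the required equality.

Now let $v\perp W$, extend it by zero, and consider $\mathbb E[((I-\gamma P)v)(s)\mid\varphi(s)=z]$ for each $z\in\mathcal X_0$.

- If $\bar P(z,\mathcal X_0)=1$, this mean is zero because $\mathbf 1_z\in\mathcal H$.
- Otherwise there is a state $(z,z')$ with $z'\notin\mathcal X_0$. The value of $v$ there affects only the mean at $z$, and we choose it to make that mean zero.

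In this design the law of $\varphi(s')$ given $s$ depends only on $\varphi(s)$. Conditioning further on $\varphi(s')$ therefore changes nothing, and $v$ is invisible. ∎

**Upper bound in Theorem 4.3.** The form $\omega$ is positive definite. Indeed, if $\omega(h)\le0$, part 1 gives $\langle h,(I-\gamma P)v\rangle=0$ for every $v$, so $h=0$.

Write $\omega(\cdot,\cdot)$ for the associated inner product. Define $h_1,\dots,h_d,h_r\in\mathcal H$ by
$$
\omega(h_i,h)=\langle h,(I-\gamma P)\psi_i\rangle,\qquad \omega(h_r,h)=\langle h,r\rangle\qquad(h\in\mathcal H),
$$
and put $N_{ij}=\omega(h_i,h_j)$. For $f=\sum_i\theta_i\psi_i$, the inner maximum in the definition of $\beta$ is $\sqrt{\theta^\top N\theta}$. Thus $\beta^2=\lambda_{\min}(N)$.

Suppose that $\beta>0$. The squared objective in (2) is $\omega(\sum_i\theta_ih_i-h_r)$. Its normal equations are $\langle h_i,(I-\gamma P)\hat f-r\rangle=0$. Lemma 3.2 applies with $B=N$, and part 1 gives $\Gamma\preceq N$. The squared factor is therefore at most $\lambda_{\max}(N^{-1})=1/\beta^2$.

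**Lower bound in Theorem 4.3.** Use the design from part 2, and let $\Pi_W$ be the orthogonal projection onto $W$. The inner maximum in the definition of $\beta$ is now $\|\Pi_Wf\|_\mu$. In particular $\beta\le1$, and the case $\beta=1$ is trivial.

Otherwise, take a minimizing $f$ and put $v=f-\Pi_Wf$. Then $\|v\|_\mu^2=\langle v,f\rangle=1-\beta^2>0$, and
$$
\operatorname{dist}(v)^2\le\|v\|_\mu^2-\langle v,f\rangle^2=\beta^2\|v\|_\mu^2 .
$$
Extend $v$ to an invisible function and apply Lemma 3.1. This argument includes the case $\beta=0$. ∎

**Proof of Corollary 4.4.** Here $\bar P$ is a stochastic matrix on $\mathcal X_0$. So $I-\gamma\bar P$ is invertible, $\zeta>0$, and $\mathcal H$ contains all functions on $\mathcal X_0$. Since $|\mathbb E[h(s)h(s')]|\le\sqrt C\|h\|_\mu^2$,
$$
(\gamma\sqrt C-1)^2\|h\|_\mu^2\le\omega(h)\le(\gamma\sqrt C+1)^2\|h\|_\mu^2 .
$$
Both bounds follow from Theorem 4.3. Its upper bound used only part 1 of Lemma A.1, so it remains valid for the form $(\gamma\sqrt C+1)^2\|h\|_\mu^2$. The scalar multiplier does not affect the minimizer in (2). ∎

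## B Proofs for Section 5

### B.1 Proof of Theorem 5.1

**Upper bound.** Write $v=f+\delta$, where $f\in\mathcal F$ and $\|\delta\|_\infty=\operatorname{dist}(v)$. Fix a state $u$ and put $w=A^{-\top}\varphi(u)$, so that $\|w\|_2\le1/\sigma$. The output of LSTD satisfies
$$
\hat f(u)-f(u)=\mathbb E\big[w^\top\varphi(s)\,(\delta(s)-\gamma\delta(s'))\big].
$$
With $m=\mathbb E|w^\top\varphi(s)|$, it follows that
$$
|\hat f(u)-v(u)|\le(1+(1+\gamma)m)\operatorname{dist}(v).
$$
Clearly $\sigma m\le1$. In addition,
$$
\frac1\sigma\ge\varphi(u)^\top w=w^\top Aw=\mathbb E[(w^\top\varphi(s))^2]-\gamma\,\mathbb E[w^\top\varphi(s)\;w^\top\varphi(s')]\ge m^2-\frac{\gamma m}\sigma .
$$
Thus $(\sigma m)^2-\gamma(\sigma m)\le\sigma$. Together the two inequalities give $\sigma m\le p$.

**Lower bound.** Take three states, with $\mu$ concentrated on state 1. State 1 moves to state 2, and states 2 and 3 are absorbing. Use the scalar features
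$$
\varphi(1)=p,\qquad\varphi(2)=\frac{p-\sigma/p}{\gamma},\qquad\varphi(3)=1 .
$$
If $\sigma\le1-\gamma$, then $p^2-\gamma p=\sigma$ and $\varphi(2)=1$. Otherwise $p=1$ and $\varphi(2)=(1-\sigma)/\gamma\in[-1,1]$. In both cases $A=p(p-\gamma\varphi(2))=\sigma$.

Let $\theta=(1+\gamma)p/\sigma$ and $v=\theta\varphi+(-1,1,1)$. Then
$$
v(1)-\gamma v(2)=\theta\sigma/p-(1+\gamma)=0,
$$
so $v$ is invisible in both settings. Since $\operatorname{dist}(v)\le1$ and $v(3)=1+\theta$, Lemma 3.1 completes the proof. ∎

### B.2 Proof of Theorem 5.2

**Step 1: the upper bound.** Write $v=f+\delta$ as above. The constraints in (3) give
$$
\hat f(u)-f(u)=\mathbb E[h_u(s)(\delta(s)-\gamma\delta(s'))].
$$
Hence the error at the state $u$, or under aliasing at any state with feature $u$, is at most $c_u(h_u)\|\delta\|_\infty$. The ratio is at most $t(\rho)$.

**Step 2: duality.** Let $Y$ be the space of functions on $\operatorname{supp}\mu$, or on $\mathcal X_0$ under aliasing. We define a space $Z$ with the sup norm, linear maps $L:\mathcal F\to Y$ and $O:Z\to Y$, and functionals $e_u$ on $Z$.

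- Without aliasing, $Z=\mathbb R^{\mathcal S}$ and $e_u(\delta)=\delta(u)$. Both $L$ and $O$ apply $I-\gamma P$ and restrict to $\operatorname{supp}\mu$.
- Under aliasing, $Z=\mathbb R^{\mathcal X_0}\times\mathbb R^{\mathcal X}$ and $e_u(a,b)=b(u)$. We set $Lf=f-\gamma\bar Pf$ and $O(a,b)=(1+\gamma)a$.

In both cases $O$ is onto, and $c_u(h)$ is the norm of the functional $\delta\mapsto\langle h,O\delta\rangle-e_u(\delta)$.

For $t\ge0$, we claim that $t(\rho)\le t$ if and only if some $\hat f\in\mathcal F$ satisfies
$$
\max_u|\hat f(u)-f(u)-e_u(\delta)|\le t\|\delta\|_\infty\quad\text{whenever }Lf+O\delta=\rho .\tag{6}
$$
For a feasible point of (3), the expression inside the absolute value equals $\langle h_u,O\delta\rangle-e_u(\delta)$. This proves the forward implication.

Conversely, assume (6) and fix $u$. On $\mathbb R\times\mathcal F\times Z$, define
$$
\ell(\lambda,f,\delta)=\lambda\hat f(u)-f(u)-e_u(\delta),\qquad \mathcal V=\{(\lambda,f,\delta):\lambda\rho-Lf-O\delta=0\}.
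$$
Scaling (6) gives $|\ell|\le t\|\delta\|_\infty$ at the points of $\mathcal V$ with $\lambda\ne0$. These points are dense in $\mathcal V$ because $O$ is onto, so the bound holds on all of $\mathcal V$.

By Hahn–Banach, $\ell=w(\delta)$ on $\mathcal V$ for some functional $w$ of norm at most $t$. Since $\ell-w$ vanishes on $\mathcal V$, there is $h_u\in Y$ such that, identically,
$$
\ell(\lambda,f,\delta)-w(\delta)=\langle h_u,\lambda\rho-Lf-O\delta\rangle .
$$
Comparing the coefficients of $\lambda$ and $f$ gives the constraints of (3). Comparing those of $\delta$ gives $c_u(h_u)=\|w\|\le t$. This proves the claim.

**Step 3: the lower bound.** Fix $\rho$ and $0\le t<t(\rho)$. Each pair $(f,\delta)$ in (6) confines $\hat f$ to a compact set, and these sets have empty intersection. Hence there are finitely many pairs $(f_j,\delta_j)$ such that every $\hat f$ violates (6) for at least one of them.

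Without aliasing, let $v_j=f_j+\delta_j$. These value functions share the observed mean reward $\rho$. Scale them by a common factor so that all mean rewards lie in $[-1,1]$, and use rewards in $\{-1,1\}$. The data laws then coincide. Since $\operatorname{dist}(v_j)\le\|\delta_j\|_\infty$, every output has ratio greater than $t$ on one of these instances.

Under aliasing, fix $\eta\in(0,1)$ and build the following design. Its states are the pairs $(k,z)$ with $k\in\mathcal X_0\cup\{\circ,\star\}$ and $z\in\mathcal X$, and $(k,z)$ has feature $z$. Put mass $(1-\eta)\bar\mu(z)$ on $(\circ,z)$, and spread $\eta\bar\mu(z)$ evenly over the other states with feature $z$. A state with feature $z\in\mathcal X_0$ moves to $(z,z')$ with probability $\bar P(z,z')$. All other states are absorbing. This design lies in $\mathbb D$, and it has full support if $\mathcal X_0=\mathcal X$.

Given $\delta=(a,b)\in Z$, define a function $\tilde\delta$ on these states by
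$$
\tilde\delta(\star,z)=b(z),\qquad\tilde\delta(k,z)=-a(k)\quad(k\in\mathcal X_0).
$$
For $z\in\mathcal X_0$, choose $\tilde\delta(\circ,z)$ so that $\mathbb E[\tilde\delta(s)\mid\varphi(s)=z]=a(z)$. For other $z$, set it to zero. Then
$$
\|\tilde\delta\|_\infty\le\frac{1+\eta}{1-\eta}\|\delta\|_\infty,\qquad
\mathbb E\big[((I-\gamma P)\tilde\delta)(s)\mid\varphi(s)=z\big]=(1+\gamma)a(z).
$$
So the value functions $v_j=f_j+\tilde\delta_j$ all have observed mean reward $\rho$.

The law of $\varphi(s')$ given $s$ depends only on $\varphi(s)$. After a common scaling, rewards in $\{-1,1\}$ therefore give identical data laws. Evaluating the error at the states $(\star,u)$ shows that every output has ratio at least $t(1-\eta)/(1+\eta)$ on some instance. Let $\eta\to0$.

In both settings, letting $t\uparrow t(\rho)$ and taking the supremum over $\rho$ gives $\alpha_\infty^\star=\sup_\rho t(\rho)$.

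**Step 4: the bounds in terms of $\Lambda$.** Under aliasing, the condition $Lf+O(a,b)=\rho$ fixes $a=(\rho-Lf)/(1+\gamma)$ and leaves $b$ free. Taking $b$ large shows that (6) requires $t\ge1$. Taking $b\equiv\pm\|a\|_\infty$ shows that it requires $\|\hat f-f\|_\infty\le(t-1)\|a\|_\infty$. These two conditions are also sufficient, by the triangle inequality. Therefore
$$
t(\rho)=1+(1+\gamma)\tau(\rho),\tag{7}
$$
where $\tau(\rho)$ is the least $\tau\ge0$ for which some $\hat f\in\mathcal F$ satisfies
$$
\|\hat f-f\|_\infty\le\tau\|\rho-Lf\|_\infty\quad\text{for all }f\in\mathcal F,
$$
and $\tau(\rho)=\infty$ if there is no such $\tau$.

For $\rho=0$, the choice $f=0$ forces $\hat f=0$. Thus $\tau(0)=\Lambda$, which proves the lower bound.

For the upper bound, assume $\Lambda<\infty$. Give each $f\in\mathcal F$ the closed ball of radius $\Lambda\|\rho-Lf\|_\infty$ centered at $f$. By the definition of $\Lambda$, the distance between any two centers is at most the sum of their radii. Lemma B.1 below gives $\tau(\rho)\le\frac{2d}{d+1}\Lambda$. ∎

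**Lemma B.1** (Grünbaum, 1959). *In a $d$-dimensional normed space, suppose that a family of points $f_i$ and radii $\varrho_i\ge0$ satisfies $\|f_i-f_j\|\le\varrho_i+\varrho_j$ for all $i,j$. Then some point $\hat f$ satisfies $\|\hat f-f_i\|\le\frac{2d}{d+1}\varrho_i$ for all $i$.*

*Proof.* By Helly's theorem for compact convex sets, it suffices to treat $n=d+1$ points. If some $\varrho_i=0$, take $\hat f=f_i$. Otherwise put $b=1-2/n\ge0$, and choose $a>0$ so that the weights $\lambda_i=\frac12(a/\varrho_i-b)_+$ sum to one.

Suppose that $k$ weights are positive, and sum over those indices. Then $a\sum_i1/\varrho_i=2+kb$, so Cauchy–Schwarz gives $\sum_i\varrho_i\ge k^2a/(2+kb)$. Therefore
$$
\sum_i\lambda_i\varrho_i=\frac12\Big(ka-b\sum_i\varrho_i\Big)\le\frac{ka}{2+kb}\le a,
$$
where the last step uses $k(1-b)=2k/n\le2$. Let $\hat f=\sum_j\lambda_jf_j$. For each of the $n$ indices $i$,
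$$
\|\hat f-f_i\|\le\sum_{j\ne i}\lambda_j(\varrho_i+\varrho_j)\le(1-2\lambda_i)\varrho_i+a\le(1+b)\varrho_i=\frac{2d}{d+1}\varrho_i .\qquad∎
$$

### B.3 Proof of Theorem 5.3

**Upper bound.** Under full support, $\mathcal X=\mathcal X_0$ is determined by the data, so (3) defines a single estimator for the whole class. The matrix $\bar P$ is stochastic, which gives $\Lambda\le1/(1-\gamma)$. The bound follows from Theorem 5.2.

**Lower bound.** Let $n=d+1$, and let $\mathcal X$ be the vertices of a regular simplex centered at the origin and inscribed in the unit sphere. Then $\mathcal F$ is the space of vectors in $\mathbb R^n$ whose coordinates sum to zero. Take $\bar\mu$ uniform and $\bar P=I$, so that $Lf=(1-\gamma)f$. Put
$$
\rho=(1-\gamma)\Big(1-\frac2n\Big)\mathbf 1,\qquad f_j=2\cdot\mathbf 1_j-\frac2n\mathbf 1\in\mathcal F .
$$
Then $\rho-Lf_j=(1-\gamma)(\mathbf 1-2\cdot\mathbf 1_j)$, which has sup norm $1-\gamma$.

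Every $\hat f\in\mathcal F$ has a coordinate $j$ with $\hat f(j)\le0$. For that $j$, we have $\|\hat f-f_j\|_\infty\ge2-2/n$. Hence
$$
\tau(\rho)\ge\frac{2d}{(d+1)(1-\gamma)} .
$$
The designs in Step 3 of Appendix B.2 have full support in this case. That step, together with (7), gives the matching lower bound. ∎
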